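\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\md}{\operatorname{mid}}

\begin{document}

\title{Asymptotic regularity of nonexpansive mappings without convexity of the metric}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that the Krasnoselski iteration has a uniform rate of asymptotic regularity in every bounded weakly convex geodesic space with uniformly unique midpoints. Balls in such a space need not be convex and nonexpansive mappings need not have fixed points. In $L$-convex spaces satisfying a two-point variance inequality we obtain the sharp order $n^{-1/2}$. Halpern's iteration can fail in these spaces for every choice of parameters tending to zero, but a restarted version attains the optimal order $n^{-1}$ up to logarithmic factors.\\

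\noindent {\em MSC:} 47J25; 47H09; 53C23.\\

\noindent {\em Keywords:} Asymptotic regularity; Approximate fixed points; $L$-convex spaces; Weakly convex bicombing; Krasnoselski iteration; Halpern iteration.
\end{abstract}

\section{Introduction}

Let $(X,d)$ be a bounded geodesic space and $T:X\to X$ a nonexpansive mapping. Three standard ways of looking for points with small residual $d(x,Tx)$ are the iterations
\begin{align}
x_{n+1}&=\lambda_{n+1}u+(1-\lambda_{n+1})Tx_n, \label{H}\\
x_{n+1}&=T(\lambda_{n+1}u+(1-\lambda_{n+1})x_n), \label{Xu}\\
x_{n+1}&=\tfrac12x_n+\tfrac12Tx_n, \label{KM}
\end{align}
where $x_0=u\in X$ and $\lambda_n\in[0,1]$. The first is Halpern's \cite{Hal}, the second was studied by Xu \cite{Xu}, and the third is Krasnoselski's. An iteration is {\em asymptotically regular with rate $\Phi$} if $d(x_n,Tx_n)\le\eps$ for all $\eps>0$ and $n\ge\Phi(\eps)$.

For \eqref{KM}, asymptotic regularity was proved by Ishikawa \cite{Ish} in normed spaces and by Goebel and Kirk \cite{GK} in spaces with a convex distance function. The sharp order was found by Baillon and Bruck \cite{BB}. The following estimate is a special case of a result of Cominetti, Soto and Vaisman \cite{CSV}.

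\begin{theorem}\label{known}
If $X$ is a convex subset of a normed space with diameter at most $b$, then \eqref{KM} satisfies $d(x_n,Tx_n)\le 2b/\sqrt{\pi n}$.
\end{theorem}

Foglia and Colao \cite{FC} carried this bound over to CAT$(0)$ spaces, again through convexity of the distance. A second method uses convex balls and the monotonicity of the distance to a fixed point; see \cite{Leu} and, for CAT$(\kappa)$ spaces, \cite{HFLL}. Fixed points in uniformly convex spaces with a nonconvex distance are studied in \cite{EFP}. For \eqref{H}, the order $1/n$ is available in normed spaces by the argument of Sabach and Shtern \cite{SS}.

Leu\c{s}tean and Nicolae \cite{LN} obtained rates for \eqref{H} and \eqref{Xu}, and for their cyclic versions, in $(r,\delta)$-convex spaces. There, moving nearby points towards the anchor $u$ is still a strict contraction. They also considered weakly convex bicombings, Ohta's $L$-convex spaces \cite{Oht} and the still larger class of $(r,\eta)$-convex spaces, which their method does not reach. In these spaces, moving towards $u$ may increase distances and balls may fail to be convex, so even the existence of approximate fixed points is in question.

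We show that the iterations of \cite{LN} do fail in $L$-convex spaces, and that the classical rates can nevertheless be recovered once midpoints are unique in a quantitative sense. The iteration \eqref{KM} then has an explicit uniform rate in every weakly convex space, however large the convexity constant is. In $L$-convex spaces with a variance inequality, Theorem \ref{known} holds up to a constant, and restarting \eqref{H} gives the order $1/n$ up to logarithms. As far as we know, these are the first uniform rates that assume neither convex balls nor a contraction towards the anchor. The case without any uniqueness hypothesis is not settled here; see Remark \ref{open}.

The idea is the following. As long as the residual hardly decreases, the iterates form a polygon with small corners. We prove that weak convexity forces such a polygon to follow a geodesic. In a bounded space it cannot do so for long.

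\section{Weakly convex and $L$-convex spaces}

Geodesics are minimizing and have constant speed. A {\em geodesic bicombing} selects, for all $x,y\in X$, a geodesic $t\mapsto(1-t)x+ty$, $t\in[0,1]$, from $x$ to $y$. We write $\md(x,y)$ for its midpoint. The notions discussed in \cite{LN} have the form
\begin{equation}\label{phi}
d((1-t)x+ty,(1-t)x+tz)\le\varphi(t)\,d(y,z).
\end{equation}
The space is {\em weakly convex with constant $C\ge1$} if \eqref{phi} holds for all $x,y,z$ with $\varphi(t)=Ct$. It is {\em $(r,\eta)$-convex} if \eqref{phi} holds with $\varphi(t)=t+\eta(t)$ for triples of diameter at most $r$. The choice $\eta(t)=\delta(1-t)$ gives {\em $(r,\delta)$-convexity}.

\begin{definition}
A uniquely geodesic space is {\em $L$-convex}, where $L\ge0$, if for all $x,y,z\in X$ and $t\in[0,1]$,
\[
d((1-t)x+ty,(1-t)x+tz)\le\big(1+L\max\{d(x,y),d(x,z)\}\big)\,t\,d(y,z).
\]
\end{definition}

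A space that is $L$-convex for $(L_1,L_2)$ in the sense of \cite{Oht} satisfies this with $L=L_1$. An $L$-convex space of diameter at most $b$ is weakly convex with $C=1+Lb$.

We use two quantitative forms of the uniqueness of geodesics.

\begin{definition}
Let $X$ have a geodesic bicombing.
\begin{enumerate}
\item[(i)] A function $\omega:(0,\infty)\to(0,\infty)$ is a {\em modulus of uniqueness for midpoints} if, for all $x,y,z\in X$ and $\eta>0$,
\[
\max\{d(x,z),d(y,z)\}\le\tfrac12d(x,y)+\omega(\eta)\ \Longrightarrow\ d(z,\md(x,y))\le\eta.
\]
\item[(ii)] $X$ satisfies the {\em variance inequality} with constant $A\ge1$ if, for all $x,y,z\in X$ and $t\in[0,1]$,
\begin{equation}\label{var}
d(z,(1-t)x+ty)^2\le A\big[(1-t)d(x,z)^2+t\,d(y,z)^2-t(1-t)d(x,y)^2\big].
\end{equation}
\end{enumerate}
\end{definition}

Moduli of uniqueness come from proof mining \cite{Koh}. Condition \eqref{var} is the two-point case of the variance inequalities for barycenters \cite{Stu,ALP}, and for $A=1$ it is the CAT$(0)$ inequality. In a space of diameter at most $b$ it gives $\omega(\eta)=\eta^2/(2Ab)$ for $\eta\le b$.

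Either condition makes midpoints, hence geodesics, unique. The bicombing is then compatible with reversal and with passing to subsegments, and weak convexity yields
\begin{equation}\label{two}
d((1-t)x+ty,(1-t)x'+ty')\le C\big((1-t)d(x,x')+t\,d(y,y')\big).
\end{equation}

Recall that a compact Riemannian manifold with strictly convex boundary is {\em simple} if it is simply connected and has no conjugate points. Each $\exp_x$ is then a diffeomorphism from its domain onto the manifold \cite{PSU}.

\begin{proposition}\label{examples}
The following spaces are $L$-convex and satisfy \eqref{var}, for some $L$ and $A$:
\begin{enumerate}
\item[(i)] spaces that are $L$-convex and $k$-convex in the sense of \cite{Oht};
\item[(ii)] simple Riemannian manifolds;
\item[(iii)] CAT$(1)$ spaces of diameter at most $D<\pi$, with constants depending only on $D$.
\end{enumerate}
\end{proposition}

\begin{proof}
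Let $F(z)$ be the bracket in \eqref{var}. Put $a=d(x,z)$, $c=d(y,z)$, $\ell=d(x,y)$ and $w=(1-t)x+ty$. Then
\begin{equation}\label{F}
F(z)=((1-t)a-tc)^2+t(1-t)\big((a+c)^2-\ell^2\big),
\end{equation}
so $F\ge0$, and $F$ vanishes only at $w$.

(i) By definition, $k$-convexity means that every $f=d(v,\cdot)^2$ satisfies
\[
f((1-s)w+sz)\le(1-s)f(w)+sf(z)-\tfrac k2s(1-s)d(w,z)^2 .
\]
The same then holds for $F$. Dividing by $s$ and letting $s\to0$ gives \eqref{var} with $A=2/k$.

(ii) The differential of $y\mapsto(1-t)x+ty$ at $y=\exp_xv$ is $t$ times the map $(d\exp_x)_{tv}\circ(d\exp_x)_v^{-1}$. This map is smooth in $(x,v,t)$ and is the identity for $v=0$. So the differential has norm at most $t(1+L'd(x,y))$ for some $L'$. Every point of the segment $[y,z]$ is within $2\max\{d(x,y),d(x,z)\}$ of $x$, and integration along this segment gives $L$-convexity with $L=2L'$.

The Hessian of $F$ at $w$ is positive definite. Indeed, it is twice the metric if $t\in\{0,1\}$ or $x=y$. Otherwise it is twice the metric in the direction of $[x,y]$, and on the orthogonal complement it is $2t(1-t)\ell$ times the index form of the broken Jacobi field vanishing at $x$ and $y$. This is positive, since there are no conjugate points. Compactness in $(x,y,z,t)$ now gives \eqref{var}.

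(iii) By comparison with $\mathbb S^2$, the pointwise Lipschitz constant of $y\mapsto(1-t)x+ty$ is at most $t\ell/\sin\ell$, and $L$-convexity follows as in (ii). The argument in (ii) also proves \eqref{var} on $\mathbb S^2$ for $\ell\le D$ and arbitrary $z$. By comparison, \eqref{var} holds in $X$ when $a+c+\ell<2\pi$. In the remaining case, $(a,c,\ell,t)$ lies in a compact set on which $a,c\ge2\pi-2D$ and $a+c>\ell$. There \eqref{F} has a positive lower bound, which suffices.
\end{proof}

A spherical cap of radius between $\pi/4$ and $\pi/2$ is an example with nonconvex balls. The nonnegative part of the unit sphere of $\ell^2$, with the angular metric, is a complete example on which the right shift has no fixed point.

\section{Effective rates of asymptotic regularity}

From now on, $X$ has diameter at most $b>0$ and $T:X\to X$ is nonexpansive. Completeness is not assumed. For $C\ge1$ set
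\[
p=\frac{\ln(1+2C)}{\ln\left(1+\frac1{2C}\right)},\qquad K=100\,C^3(960\,C)^p .
\]

\begin{theorem}\label{main1}
Let $X$ be weakly convex with constant $C$, and let $\omega$ be a modulus of uniqueness for midpoints. Then \eqref{KM} is asymptotically regular, and for $0<\eps\le b$ a rate is
\[
\Phi(\eps)=m\left\lceil\frac{b}{\omega\big(\eps/(12C^4m^p)\big)}\right\rceil,\qquad m=\left\lceil\frac{4b}\eps\right\rceil .
\]
In particular, $\inf_{x\in X}d(x,Tx)=0$.
\end{theorem}

By a {\em restarted Halpern iteration} we mean a succession of runs of \eqref{H} with constant parameter, each run taking the last point of the previous one as its anchor. A step of \eqref{KM} is a run of length one.

\begin{theorem}\label{main2}
Let $X$ be $L$-convex and satisfy the variance inequality with constant $A$. Put $C=1+Lb$ and $B=AC^2K^2$.
\begin{enumerate}
\item[(i)] The iteration \eqref{KM} satisfies, for all $n\ge1$,
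\[
d(x_n,Tx_n)\le55\,b\sqrt{B/n}.
\]
\item[(ii)] There is a restarted Halpern iteration, with a schedule depending only on $A$ and $C$, which for every $0<\eps\le b/16$ reaches a point $x$ with $d(x,Tx)\le\eps$ after at most
\[
B'\,\frac b\eps\,\ln\frac b\eps\,\ln\ln\frac b\eps
\]
evaluations of $T$. Here $B'$ depends only on $A$ and $C$.
\end{enumerate}
\end{theorem}

The proofs, including the schedule, are in the next section. The order in (i) is sharp: for the rotation of the unit disc by $\theta=n^{-1/2}$ and $|x_0|=1$, the residual of $x_n$ is $2\sin(\theta/2)\cos^n(\theta/2)$. The order in (ii) is optimal up to the logarithms, since every deterministic algorithm needs order $1/\eps$ evaluations in Hilbert space \cite{PR}.

We record two consequences. The first concerns finite families, with asymptotic regularity understood as in \cite{LN}.

\begin{corollary}
Let $X$ be as in Theorem \ref{main1} and let $T_1,\dots,T_N:X\to X$ be nonexpansive, with indices read modulo $N$. Define
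\[
x_{n+1}=\begin{cases}\md(x_{n+1-N},T_Nx_n)&\text{if $N$ divides $n+1$,}\\ T_{n+1}x_n&\text{otherwise.}\end{cases}
\]
Then $d(x_n,T_{n+N}\cdots T_{n+1}x_n)\le\eps$ for $n\ge N\Phi(\eps)$. Under the hypotheses of Theorem \ref{main2}, this distance is at most $55b\sqrt{B/\lfloor n/N\rfloor}$ for $n\ge N$.
\end{corollary}

\begin{proof}
The sequence $(x_{kN})_k$ is the iteration \eqref{KM} for $T=T_N\cdots T_1$. If $n=kN+i$ with $0\le i<N$, the two points in question are the images of $x_{kN}$ and $Tx_{kN}$ under $T_i\cdots T_1$.
\end{proof}

\begin{corollary}\label{L2}
Let $X$ be separable and as in Theorem \ref{main2}, and let $\Omega$ be a probability space. Then Theorem \ref{main2}(i) holds, with the same constants, for every nonexpansive self-mapping of $L^2(\Omega;X)$, midpoints being taken pointwise.
\end{corollary}

This is proved together with Theorem \ref{main2}(i). It applies to maps into any simple manifold. If $X$ is a spherical cap and $\Omega=[0,1]$, then $L^2(\Omega;X)$ contains arbitrarily small rescaled convex copies of $X$, so it is not CAT$(\kappa)$ for any $\kappa$.

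The next result explains the choice of iterations and of hypotheses.

\begin{proposition}\label{neg}\leavevmode
\begin{enumerate}
\item[(i)] There is a compact space $X$ as in Theorem \ref{main2} and a point $u\in X$ with the following property. For every sequence $\lambda_n\to0$ in $[0,1]$ there is a nonexpansive $T:X\to X$ for which neither \eqref{H} nor \eqref{Xu} is asymptotically regular.
\item[(ii)] There is a compact weakly convex space with an isometry for which \eqref{KM} is not asymptotically regular.
\item[(iii)] There is a complete bounded $(\infty,\eta)$-convex space, with $\eta(t)=2(1-t)$, and an isometry $T$ of it such that $d(x,Tx)=1$ for all $x$.
\end{enumerate}
\end{proposition}

\begin{remark}\label{open}\rm
We do not know whether nonexpansive mappings have approximate fixed points in every bounded weakly convex space, or in every bounded $L$-convex space. The isometry in Proposition \ref{neg}(ii) has fixed points. The one in (iii) is an involution, and involutions cannot give a weakly convex counterexample. Indeed, let $T^2=\mathrm{id}$, $t=1/(C+1)$ and $y=(1-t)x+tTx$. Comparing $y$ with $(1-t)x+tTy$ gives
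\[
d(y,Ty)\le Ct\,d(Tx,Ty)+(1-t)d(x,Ty)\le\big(Ct^2+(1-t)^2\big)d(x,Tx)=\frac C{C+1}\,d(x,Tx).
\]
\end{remark}

\section{Proofs of the main results}

For points $z_0,\dots,z_m$, we call
\[
e_j=d(z_j,\md(z_{j-1},z_{j+1})),\qquad 0<j<m,
\]
the {\em corner} at $z_j$. The first tool is a quantitative local-to-global principle. Its use of two overlapping intervals goes back to the metric Cartan--Hadamard theorem \cite{AB,Mie}. Here the overlap is made large enough to absorb the constant $C$. For local-to-global results on Morse quasi-geodesics in spaces with bounded combings, see \cite{DSZ}.

\begin{lemma}\label{ltg}
Let $X$ be uniquely geodesic and weakly convex with constant $C$. Let $m\ge2$, and let $\gamma:[0,m]\to X$ be the geodesic from $z_0$ to $z_m$. Then
\[
d(z_i,\gamma(i))\le6C^3m^p\max_je_j\qquad(0\le i\le m).
\]
In particular, every local geodesic in $X$ is a geodesic.
\end{lemma}

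\begin{proof}
Put $e=\max_je_j$. Let $\sigma:[0,m]\to X$ be the polygon with $\sigma(i)=z_i$, and let $\gamma_{a,c}:[a,c]\to X$ be the geodesic from $\sigma(a)$ to $\sigma(c)$. Define
\[
E(s)=\sup\{d(\sigma(t),\gamma_{a,c}(t)):\ 0\le a\le t\le c\le m,\ 0<c-a\le s\}.
\]
An interval $[a,c]$ of length at most $1$ lies in some $[j-1,j+1]$. On the latter, $\sigma$ is within $Ce$ of $\gamma_{j-1,j+1}$. By \eqref{two}, $\gamma_{a,c}$ is then within $C^2e$ of $\gamma_{j-1,j+1}$ on $[a,c]$. Hence $E(1)\le2C^2e$.

Let $\theta=1/(2C)$ and suppose that $c-a=(1+\theta)h$ with $h\le s$. Put $a'=a+\theta h$, $c'=c-\theta h$ and $f(t)=d(\sigma(t),\gamma_{a,c}(t))$. The intervals $[a,c']$ and $[a',c]$ have length $h$ and cover $[a,c]$. On the first one, $\gamma_{a,c'}$ and $\gamma_{a,c}$ are geodesics with the same initial point, whose endpoints are at distance $f(c')$. The second is symmetric. Therefore
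\begin{align*}
f(t)&\le E(s)+C\,\frac{t-a}h\,f(c')&&(a\le t\le c'),\\
f(t)&\le E(s)+C\,\frac{c-t}h\,f(a')&&(a'\le t\le c).
\end{align*}
In particular $f(a')\le E(s)+\frac12f(c')$ and $f(c')\le E(s)+\frac12f(a')$, so both values are at most $2E(s)$. Substituting back, we get
\[
E((1+\theta)s)\le(1+2C)E(s).
\]
Applying this $\lceil\ln m/\ln(1+\theta)\rceil$ times gives $E(m)\le(1+2C)m^pE(1)\le6C^3m^pe$.
\end{proof}

In an $L$-convex space the convexity constant tends to $1$ at small scales. This removes the power of $m$ and leaves an inequality of the same form as in a normed space.

\begin{lemma}\label{key}
Let $X$ be $L$-convex of diameter at most $b$, and let $C=1+Lb$. For all $m\ge1$ and $z_0,\dots,z_m\in X$,
\begin{equation}\label{keyineq}
d(z_0,z_1)\le\frac{8b}m+K\sum_{j=1}^{m-1}e_j .
\end{equation}
\end{lemma}

\begin{proof}
Put $v=d(z_0,z_1)$ and $S=\sum_je_j$. We may assume that $v>8b/m$ and $S\le v/4$. Choose a power of two $n$ with $4b\le nv<8b$. Then $4\le n<m$, and we use only $z_0,\dots,z_n$. The two sides meeting at $z_j$ differ in length by at most $2e_j$. So all sides have length in $[v/2,3v/2]$, and in particular at most $12b/n$.

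Let $M$ be the power of two in $[480C,960C)$ and put $H=\max\{1,n/M\}$, so that $4\le n/H\le M$. For powers of two $h\le H$ define
\[
e_h(i)=d(z_i,\md(z_{i-h},z_{i+h})),\qquad S_h=\sum_{0<i<n,\ h\mid i}e_h(i),\qquad \Lambda_h=\sum_{0\le i<n,\ h\mid i}d(z_i,z_{i+h}).
\]
Fix $h<H$ and a multiple $i$ of $2h$ with $0<i<n$. Let $g_-,g_0,g_+$ divide the geodesic from $z_{i-2h}$ to $z_{i+2h}$ into four equal parts, so that $e_{2h}(i)=d(z_i,g_0)$. These three points and $z_{i-2h},\dots,z_{i+2h}$ lie on a closed curve of length at most $96bh/n$. Hence $L$-convexity applies to them with the constant $\kappa=1+u_h$, where $u_h=48Lbh/n$. Note that
\[
\sum_{h<H}u_h\le\frac{48C}M\le\frac1{10}.
\]
Since $g_\pm=\md(z_{i\pm2h},g_0)$ and $g_0=\md(g_-,g_+)$, we obtain
\begin{align*}
d(z_{i\pm h},g_\pm)&\le e_h(i\pm h)+\tfrac\kappa2\,e_{2h}(i),\\
e_{2h}(i)&\le e_h(i)+\tfrac\kappa2\big(d(z_{i-h},g_-)+d(z_{i+h},g_+)\big).
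\end{align*}
Thus $(1-\kappa^2/2)\,e_{2h}(i)\le e_h(i)+\frac\kappa2\big(e_h(i-h)+e_h(i+h)\big)$. Summing over $i$ and using $u_h\le1/10$ gives
\[
S_{2h}\le\frac{\kappa}{1-\kappa^2/2}\,S_h\le2(1+4u_h)S_h .
\]
Consequently $S_h\le\exp(2/5)\,hS\le2hS$ for all $h\le H$.

By the triangle inequality, $\Lambda_h\le\Lambda_{2h}+2S_h$. Hence $\Lambda_1\le\Lambda_H+4HS\le\Lambda_H+nS$. Lemma \ref{ltg}, applied to $z_0,z_H,\dots,z_n$, gives
\[
\Lambda_H\le d(z_0,z_n)+2\,\frac nH\cdot6C^3M^pS_H\le b+24C^3M^pnS .
\]
Since $\Lambda_1\ge nv/2$ and $b\le nv/4$, we conclude that $v\le100C^3M^pS\le KS$.
\end{proof}

The last tool shows that moving towards an anchor is a contraction on a ball whose radius shrinks only logarithmically with the parameter.

\begin{lemma}\label{contr}
Let $X$ be $L$-convex, let $j\ge1$ be an integer, $\lambda=2^{-j}$, and let $R>0$ satisfy $10LRj\le1$. If $d(u,y),d(u,z)\le R$, then
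\[
d(\lambda u+(1-\lambda)y,\lambda u+(1-\lambda)z)\le(1-\lambda/2)\,d(y,z).
\]
\end{lemma}

\begin{proof}
The segment $[y,z]$ stays within $2R$ of $u$. By subdividing it, it suffices to treat points with $d(u,y),d(u,z)\le2R$ and $h:=d(y,z)\le2^{-j}R$.

Let $y_i=2^{-i}u+(1-2^{-i})y$, define $z_i$ likewise, and put $h_i=d(y_i,z_i)$. Then $y_i=\md(y_{i-1},y)$ and $z_i=\md(z_{i-1},z)$. For $1\le i\le j$, the distances $d(y_{i-1},y)$, $d(y_{i-1},z)$ and $d(z_{i-1},z)$ are at most $5R2^{-i}$. Passing through $\md(y_{i-1},z)$, we get
\[
h_i\le(1+5LR2^{-i})\,\frac{h+h_{i-1}}2 .
\]
Since $h_0=0$, induction gives $h_i\le\big(1-2^{-i}(1-5LRi)\big)h$ for $i\le j$. Take $i=j$.
\end{proof}

\subsection{Proof of Theorem \ref{main1}}

Put $\rho_n=d(x_n,Tx_n)$. We have
\begin{equation}\label{half}
d(x_{n+1},Tx_n)=\rho_n/2,\qquad d(Tx_n,Tx_{n+1})\le d(x_n,x_{n+1})=\rho_n/2 .
\end{equation}
So $(\rho_n)$ is nonincreasing. Since $x_{n+1}=\md(x_n,Tx_n)$, the corner of the sequence at $x_{n+1}$ satisfies
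\begin{equation}\label{corner}
e_{n+1}\le\tfrac C2\,d(Tx_n,x_{n+2}).
\end{equation}

Let $\eta=\eps/(12C^4m^p)$. As $\rho_0\le b$, one of the first $\lceil b/\omega(\eta)\rceil$ blocks of $m$ steps, starting at $n$ say, has $\rho_n-\rho_{n+m}\le\omega(\eta)$. For $n\le i<n+m$, \eqref{half} shows that $Tx_i$ is within $\rho_{i+1}/2+\omega(\eta)$ of both $x_{i+1}$ and $Tx_{i+1}$. The midpoint of these two points is $x_{i+2}$. Hence $d(Tx_i,x_{i+2})\le\eta$ and $e_{i+1}\le C\eta/2$. Lemma \ref{ltg}, applied to $x_n,\dots,x_{n+m}$, gives
\[
\frac{\rho_n}2=d(x_n,x_{n+1})\le\frac bm+3C^4m^p\eta\le\frac\eps2 .
\]
Since $n\le\Phi(\eps)$ and $(\rho_n)$ is nonincreasing, the theorem follows. \hfill$\Box$

\subsection{Proof of Theorem \ref{main2}(i) and Corollary \ref{L2}}

By \eqref{half} and the variance inequality with $t=1/2$,
\[
d(Tx_n,x_{n+2})^2\le\tfrac A4\,(\rho_n^2-\rho_{n+1}^2).
\]
Together with \eqref{corner}, \eqref{keyineq} and the Cauchy--Schwarz inequality, this gives, for all $n\ge0$ and $m\ge1$,
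\[
\frac{\rho_n}2\le\frac{8b}m+\frac14\sqrt{Bm\,(\rho_n^2-\rho_{n+m}^2)} .
\]
Let $0<\eps\le b$ and $m=\lceil32b/\eps\rceil\le33b/\eps$. If $\rho_n>\eps$, then $8b/m\le\rho_n/4$, and so
\[
\rho_{n+m}^2\le\Big(1-\frac1{Bm}\Big)\rho_n^2 .
\]
A residual of at most $2\eps$ therefore drops to at most $\eps$ within
\[
m\lceil Bm\ln4\rceil\le2Bm^2\le2178\,B(b/\eps)^2
\]
steps. Summing over the targets $\eps,2\eps,4\eps,\dots$ not exceeding $b$, we get $\rho_n\le\eps$ for all $n\ge2904\,B(b/\eps)^2$. As $2904<55^2$, this proves (i).

The argument used only \eqref{phi} with $\varphi(t)=Ct$ and \eqref{var}, both at $t=1/2$, and \eqref{keyineq}. The first two pass to $L^2(\Omega;X)$ by integration, and the third by Minkowski's inequality. Pointwise midpoints are measurable, because $\md$ is continuous and $X$ is separable. This proves Corollary \ref{L2}. \hfill$\Box$

\subsection{Proof of Theorem \ref{main2}(ii)}

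Let $\eps=2^{-J}b$, where the integer $J\ge2$ satisfies $2^J\ge60CJ$. We describe a stage that turns a point $u_0$ of residual at most $2\eps$ into one of residual at most $\eps$. Let $j$ be the largest integer with $2^j\le2^J/(30CJ)$, so that $1\le j\le J$. Set
\[
\lambda=2^{-j},\qquad\tau=2^j-1,\qquad s=\Big\lceil\frac{32b}{\tau\eps}\Big\rceil,\qquad G=\lceil20Bs\rceil,
\]
\[
P=Gs,\qquad q=\lceil2^{j+1}\ln(36P)\rceil,\qquad\eta=\frac\eps{12P}.
\]
The stage consists of $P$ runs. Given $u_k$, compute
\[
y_0=u_k,\qquad y_{i+1}=\lambda u_k+(1-\lambda)Ty_i\quad(0\le i\le q),
\]
and put $u_{k+1}=y_{q+1}$ and $w_{k+1}=Ty_q$. Let also $w_0=Tu_0$ and $a_k=d(u_k,w_k)$. By construction,
\begin{equation}\label{lengths}
d(u_k,w_{k+1})=a_{k+1}/\lambda=(\tau+1)a_{k+1},\qquad d(u_k,u_{k+1})=\tau a_{k+1}.
\end{equation}

\medskip\noindent{\em Accuracy of the runs.} We show by induction that
\begin{equation}\label{ind}
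d(w_k,Tu_k)\le\eta\quad(0\le k\le P),\qquad a_k\le a_{k-1}+2\eta\quad(1\le k\le P).
\end{equation}
If this holds up to $k<P$, then $a_k\le13\eps/6$ and $d(u_k,Tu_k)\le3\eps$. Put $R=3\eps/\lambda$. From $d(u_k,Ty_i)\le3\eps+d(u_k,y_i)$ and $d(u_k,y_{i+1})=(1-\lambda)d(u_k,Ty_i)$ we get $d(u_k,Ty_i)\le R$ for all $i$. Moreover, $10LRj\le Lbj/(CJ)\le1$. Lemma \ref{contr} therefore gives
\[
d(w_{k+1},Tu_{k+1})\le d(y_q,y_{q+1})\le(1-\lambda/2)^q\cdot3\eps\le\eta .
\]
By nonexpansiveness and \eqref{lengths},
\begin{equation}\label{ww}
d(w_k,w_{k+1})\le\tau a_{k+1}+2\eta .
\end{equation}
Hence $(\tau+1)a_{k+1}=d(u_k,w_{k+1})\le a_k+\tau a_{k+1}+2\eta$, which completes the induction.

\medskip\noindent{\em The corners.} Divide each segment $[u_k,u_{k+1}]$ into $\tau$ parts of length $a_{k+1}$ by the points
\[
z_{k\tau+i}=(1-i\lambda)u_k+i\lambda w_{k+1}\qquad(0\le k<P,\ 0\le i\le\tau).
\]
The corners of $(z_n)$ vanish except at the points $z_{k\tau}=u_k$. Put $\xi_k=d(w_k,z_{k\tau+1})$. For $0<k<P$ we have $u_k=\md(z_{k\tau-1},w_k)$, so $e_{k\tau}\le\frac C2\xi_k$.

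Apply \eqref{var} with $x=u_k$, $y=w_{k+1}$, $z=w_k$ and $t=\lambda$. Using \eqref{lengths}, \eqref{ww} and $\lambda\tau=1-\lambda$, we find
\begin{align*}
\xi_k^2/A&\le(1-\lambda)a_k^2+\lambda(\tau a_{k+1}+2\eta)^2-\tau a_{k+1}^2\\
&=(1-\lambda)(a_k^2-a_{k+1}^2)+4(1-\lambda)a_{k+1}\eta+4\lambda\eta^2\\
&\le(1-\lambda)(a_k^2-a_{k+1}^2)+12\eps\eta .
\end{align*}
Since $a_0\le2\eps$, it follows that $\sum_{k<P}\xi_k^2\le5A\eps^2$.

\medskip\noindent{\em The residual.} One of the $G$ consecutive blocks of $s$ runs, starting at $k$ say, satisfies $\sum_{l=k}^{k+s-1}\xi_l^2\le5A\eps^2/G$. Lemma \ref{key}, applied to $z_{k\tau},\dots,z_{(k+s)\tau}$, gives
\[
a_{k+1}\le\frac{8b}{s\tau}+\frac{KC}2\sqrt{\frac{5As}G}\;\eps\le\frac\eps4+\frac\eps4 .
\]
By \eqref{ind}, $d(u_P,Tu_P)\le\eps/2+(2P+1)\eta\le\eps$, as required.

\medskip\noindent{\em The cost.} With constants depending only on $A$ and $C$, we have $s=O(J)$, $P=O(J^2)$ and $q=O(2^JJ^{-1}\ln J)$. The stage thus uses $P(q+1)=O(2^JJ\ln J)$ evaluations of $T$. Choose $J_0\ge2$ such that $2^J\ge60CJ$ for all $J\ge J_0$. By part (i), a number of steps of \eqref{KM} depending only on $A$ and $C$ brings the residual below $2^{1-J_0}b$. Then perform the stages $J_0,J_0+1,\dots$ in turn. Summing their costs proves (ii). \hfill$\Box$

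\begin{remark}\rm
If $X$ is in addition $(r,\delta)$-convex for some $\delta<1$ and some $r>0$, however small, the logarithms disappear. Take the largest $j$ with $2^j\eps\le\min\{r/6,b\}$. Then $R\le r/2$, and the factor $1-(1-\delta)\lambda$ replaces that of Lemma \ref{contr}. With $q=\lceil2^j\ln(36P)/(1-\delta)\rceil$ the proof goes through, and $s$ and $P$ stay bounded. The cost is $O(b/\eps)$, with a constant that also depends on $\delta$ and $b/r$.
\end{remark}

\subsection{Proof of Proposition \ref{neg}}

(i) Let $\beta$ denote latitude on $\mathbb S^2$, and let $g(s)$ be the point of latitude $s$ on the zero meridian. Let $u$ be the point of the equator with longitude $2\pi/3$. Let $X$ be the convex triangle with vertices $u$ and $g(\pm1/10)$. It is compact and lies in an open hemisphere, so Proposition \ref{examples}(iii) applies. There is $\ell_0>\pi/2$ such that $\ell=d(u,g(s))\in[\ell_0,2\pi/3]$ for $|s|\le1/10$. Moreover,
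\begin{equation}\label{lat}
\sin\beta\big(\lambda u+(1-\lambda)g(s)\big)=\frac{\sin((1-\lambda)\ell)}{\sin\ell}\,\sin s .
\end{equation}
The quotient is positive for $\lambda<1$, and at least $1$ for $\lambda\le1-\pi/(2\ell_0)$.

Given $\lambda_n\to0$, choose $c\in(0,1/10]$ with $2c<(1-\lambda_n)\pi/2$ whenever $\lambda_n<1$. Let $f(x)$ be the truncation of $\max\{-\beta(x),c-d(x,u)\}$ to $[-c,c]$, and put $T=g\circ f$. Then $T$ is nonexpansive and $f(u)=c$. If $d(x,u)\ge2c$, then $f(x)$ is the truncation of $-\beta(x)$.

In \eqref{H}, either $x_{n+1}=u$ or $d(x_{n+1},u)>2c$. So \eqref{lat} shows by induction that $f(x_n)\ne0$ for all $n$, and that $|f(x_n)|$ is eventually nondecreasing. For large $n$ the latitudes of $x_n$ and $Tx_n$ have opposite signs. Hence $d(x_n,Tx_n)\ge|f(x_n)|$, which stays away from zero.

In \eqref{Xu}, we have $x_n=g(s_n)$ for $n\ge1$, with $s_1=c$. The same argument shows that $|s_n|$ is positive and eventually nondecreasing, while $d(x_n,Tx_n)=2|s_n|$.

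\medskip
(ii) Let $X=[0,1]^3$ with the maximum norm, and $T(a_1,a_2,a_3)=(a_2,a_3,a_1)$. Define a sequence of period six by $x_0=(0,\frac12,1)$, $x_1=(0,1,\frac12)$ and $x_{k+2}=Tx_k$. Then $\|x_{k+2}-x_k\|=1$. Using the linear operations, put $v_k=x_{k+1}-\frac12(x_k+x_{k+2})$ and
\[
\mu_k(y)=\tfrac12(x_k+y)+\max\{0,1-4s\}\,v_k,\qquad s=\|y-x_{k+2}\|.
\]
Consider a coordinate in which $v_k\ne0$. There $|v_k|=\frac14$, $|x_{k+2}-x_k|=\frac12$ and $\frac12(x_k+x_{k+2})\in\{\frac14,\frac34\}$. For $s\le\frac14$, this coordinate of $\mu_k(y)$ therefore lies in $[0,1]$, and it differs from those of $x_k$ and $y$ by at most $\frac12(1-s)\le\frac12\|x_k-y\|$. So $\mu_k(y)$ is a midpoint of $x_k$ and $y$ in $X$, for every $y\in X$.

Join $x_k$ to $y$ by the broken line through $\mu_k(y)$, and use straight segments for all other initial points. Since $\mu_k$ is $\frac32$-Lipschitz, this bicombing is weakly convex with $C=3$. As $\mu_k(Tx_k)=x_{k+1}$, the sequence $(x_k)$ is the iteration \eqref{KM}, and its residual is always $1$.

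\medskip
(iii) Let $X$ consist of the measurable subsets of $[0,1]$ modulo null sets, with $d(U,V)=|U\triangle V|$, and let $T$ be complementation. For $E\in X$ put $E_t=E\cap[0,s_E]$, where $s_E$ is chosen so that $|E_t|=t|E|$. Then $t\mapsto U\triangle(U\triangle V)_t$ is a geodesic from $U$ to $V$. It remains to show that $d(E_t,F_t)\le(2-t)d(E,F)$.

Assume that $s_E\le s_F$. Let $d_1$ and $d_2$ be the measures of the parts of $E\triangle F$ in $[0,s_E]$ and $(s_E,1]$. Then
\[
|F\cap(s_E,s_F]|=t(|F|-|E|)+|E\cap[0,s_E]|-|F\cap[0,s_E]|\le(1-t)d_1+td_2 .
\]
Hence $d(E_t,F_t)\le(2-t)d_1+td_2\le(2-t)d(E,F)$. \hfill$\Box$

\end{document}
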